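\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}

\title{Rates of Bulk Convergence under Random Scalings:\\ a Barrier for the Unitary Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With the usual linear scaling, the bulk eigenangles of a Haar distributed matrix converge to the sine point process at rate $N^{-2}$ on the unitary group and $N^{-1}$ on the orthogonal and symplectic groups. This paper asks how far these rates can be improved, on a fixed window, by another increasing change of variable. A deterministic one that stays in the bulk gains nothing. If the change of variable may be random, independent of the matrix, then the optimal rate for the averaged law on the unitary group is exactly of order $N^{-4}$. On the orthogonal and symplectic groups, we construct a random change of variable with error at most $\exp(-N^c)$. The bounds hold both for the $L^1$-Wasserstein distance between counts, maximized over subsets of the window, and for the total variation distance between configurations.
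\end{abstract}

\section{Introduction}
The eigenangles of all the classical compact groups have the same bulk limit, the sine point process. Cai \cite{Cai} bounded the rate of this convergence by $N^{-2}$ for the unitary group and by $N^{-1}$ for the other groups, and conjectured that both rates are optimal. Such a rate depends on the ensemble and also on the map that magnifies a short arc to a fixed window. In this paper we keep the Haar measure and optimize over the map.

We begin with notation. For a Haar distributed matrix in $\mathbb{U}_N$, called a \textbf{CUE}, every eigenangle in $\Lambda=[0,2\pi)$ is \textbf{nontrivial}. For the special orthogonal groups, their negative cosets and the compact symplectic groups, the nontrivial eigenangles are those in $\Lambda=(0,\pi)$. We call these the \textbf{other ensembles}. A point process is \textbf{determinantal} with kernel $K$ if its correlation functions are $\rho_k(x_1,\dots,x_k)=\det[K(x_i,x_j)]_{i,j=1}^k$. The \textbf{sine point process} $\cX_{Sine}$ has kernel
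\[
K_{Sine}(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)},
\]
correlation functions $\rho_k^{Sine}$ and counting function $\cN_{Sine}$.

\begin{proposition}\label{kernel}{\rm\cite[Proposition 3.9]{Meckes}}
Let $S_M(\theta)=\sin(M\theta/2)/\sin(\theta/2)$. The $N$ nontrivial eigenangles of each ensemble below form a determinantal process on $\Lambda$ with kernel $\frac1{2\pi}\big(S_M(\theta-\theta')+\varsigma S_M(\theta+\theta')\big)$, where
\begin{center}
\begin{tabular}{c|ccccc}
 & $\mathbb{U}_N$ & $\mathbb{SO}_{2N}$ & $\mathbb{SO}_{2N+1}$ & $\mathbb{SO}^-_{2N+1}$ & $\mathbb{SP}_{2N},\ \mathbb{SO}^-_{2N+2}$\\ \hline
$M$ & $N$ & $2N-1$ & $2N$ & $2N$ & $2N+1$\\
$\varsigma$ & $0$ & $1$ & $-1$ & $1$ & $-1$
\end{tabular}
\end{center}
\end{proposition}

Let $I=[-s,s]$. A \textbf{scaling} is a continuous, strictly increasing map $\Theta:I\to\Lambda$, which may depend on $N$ in any way. A \textbf{random scaling} is a random such map that is independent of the matrix. The scaled process is
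\[
\cX^\Theta=\{x\in I:\Theta(x)\text{ is a nontrivial eigenangle}\},
\]
and $\cN^\Theta$ is its counting function. Its law is always averaged over both the matrix and $\Theta$. We measure the error by
\[
\delta(\Theta)=\sup_{J}d_{TV}\big(\cN^\Theta(J),\cN_{Sine}(J)\big),\qquad
\Delta(\Theta)=\sup_f\big|\E f(\cX^\Theta)-\E f(\cX_{Sine}\cap I)\big|,
\]
where $J$ runs over subintervals of $I$, and $f$ over measurable functions of a finite configuration $\omega$ with $|f(\omega)|\le2^{\#\omega}$. By Kantorovich duality, the $L^1$-Wasserstein distance $W_1$ lies between the two:
\[
\delta(\Theta)\le\sup_{A\subset I\ \rm Borel}W_1\big(\cN^\Theta(A),\cN_{Sine}(A)\big)\le\Delta(\Theta).
\]
So does the total variation distance between the whole configurations in $I$. We prove lower bounds for $\delta$ and upper bounds for $\Delta$.

Earlier work on these rates uses linear scalings. For the CUE with $\Theta(x)=\pi+2\pi x/N$ and fixed $s$, E.~and M.~Meckes \cite[Corollary 6]{MM} obtained a $W_1$ bound of order $N^{-3/2}$. Cai \cite{Cai} improved it to $N^{-2}$, and obtained $N^{-1}$ for the other ensembles with $\Theta(x)=\pi/2+\pi x/N$. The $N^{-2}$ term of the CUE spacing distributions was computed in \cite{FM,BFM}. Forrester and Shen \cite[Proposition 2.1]{FS} showed that, for the generating function of the count in an interval of length $L$, this term is $-\frac{L^2}{12}\frac{d^2}{dL^2}$ applied to the limit. Their identity implies that a random dilation of variance $1/(6N^2)$ cancels the term. We show that the next correction for the CUE cannot be cancelled by any random scaling, while for the other ensembles the corrections of all orders can be cancelled at once. The unitary group is thus the fastest under deterministic scalings and the slowest under random ones.

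\section{Statement of the results}

\begin{theorem}\label{thmU}
Consider the CUE and fix $s>0$. There are $c_s,C_s>0$ such that the following hold for $N$ sufficiently large, depending only on $s$.
\begin{enumerate}
\item[(a)] Every random scaling satisfies $\delta(\Theta)\ge c_sN^{-4}$.
\item[(b)] If $\Theta(x)=\pi+\frac{2\pi}{N}\big(1\pm\frac1{\sqrt6\,N}\big)x$ with a fair random sign, then $\Delta(\Theta)\le C_sN^{-4}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thmO}
There are uniform constants $c>0$ and $N_0$ with the following property. For each of the other ensembles, each $N\ge N_0$ and each $0<s\le N^c$, there is a random scaling with values in $[\pi/4,3\pi/4]$ such that
\[
\Delta(\Theta)\le\exp(-N^c).
\]
\end{theorem}

Randomness is necessary for both improvements.

\begin{theorem}\label{thmD}
Fix $s>0$ and a compact interval $\Lambda_0\subset(0,\pi)$. There is $c=c(s,\Lambda_0)>0$ such that, for $N$ sufficiently large, every deterministic scaling of the CUE has $\delta(\Theta)\ge cN^{-2}$, and every deterministic scaling of the other ensembles with values in $\Lambda_0$ has $\delta(\Theta)\ge cN^{-1}$.
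\end{theorem}

So the rates of \cite{Cai} are optimal among all deterministic bulk scalings. The lower bounds assume no smoothness of $\Theta$, and Theorem \ref{thmU}(a) allows scalings that are far from linear with small probability. We do not track their dependence on $s$. We also do not determine the best rate in Theorem \ref{thmO}. For fixed $s$, the error is at least $\Prob(\cN_{Sine}(I)>N)$, which equals $\exp(-(1+o(1))N^2\log N)$ by \cite{HV}.

The difference between the groups comes from an explicit matrix $(\Gamma_{jl})$, defined after \eqref{Gamma}. Informally, it is proportional to the covariance that must be added to the counting function to reproduce the sine process, and independent noise can only add a positive semidefinite covariance. The matrix is positive definite for the other ensembles, whereas $\Gamma_{22}=-1/30$ for the CUE.

\section{Proof of the results}
The constants $c,C>0$ may change from line to line.

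\subsection{Decomposition of determinants}
Put $\eps=\pi/M$. Let $(\theta_0,\kappa)=(\pi,0)$ for the CUE and $(\theta_0,\kappa)=(\pi/2,1)$ for the other ensembles, and write $\Theta=\theta_0+2\eps\psi$. In the coordinate $u=(\theta-\theta_0)/(2\eps)$, the kernel of Proposition \ref{kernel} becomes
\begin{equation}\label{Keps}
K_\eps(u,v)=\frac\eps\pi\left(\frac{\sin\pi(u-v)}{\sin\eps(u-v)}+\kappa\,\frac{\cos(\pi(u+v)+\alpha)}{\cos\eps(u+v)}\right)
\end{equation}
for some real $\alpha$. We freeze $\alpha$ and regard $\eps$ as a free variable. All bounds are uniform in $\alpha$.

Our first lemma reduces upper bounds to correlation functions.

\begin{lemma}\label{corr}
Suppose two point processes on $I$ have correlation functions $\rho_k,\tilde\rho_k=O(B^kk^{k/2})$, and $|\rho_k-\tilde\rho_k|\le\eta B^kk^{k/2}$ for all $k\ge1$. If $|f(\omega)|\le2^{\#\omega}$, then the two expectations of $f$ differ by at most $\eta\exp(100B^2s^2)$. This remains true if one law is replaced by a finite linear combination of such laws, with real coefficients summing to $1$.
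\end{lemma}
\begin{proof}
By M\"obius inversion, $f(\omega)=\sum_{\omega'\subset\omega}\hat f(\omega')$ with $|\hat f(\omega')|\le3^{\#\omega'}$. Hence $\E f=f(\emptyset)+\sum_{k\ge1}\frac1{k!}\int_{I^k}\hat f\rho_k$. Since $k^k\le e^kk!$, the difference is at most $\eta\sum_{k\ge1}a^k/\sqrt{k!}$ with $a=6\sqrt e\,Bs$. By the Cauchy--Schwarz inequality with weights $2^{-k}$, this sum is at most $e^{a^2}$.
\end{proof}

For a power series $h(\xi)=\sum_{j\ge0}h_j\xi^j$ with bounded real coefficients, define
\[
\psi_h(x)=x+h(\tan\eps x),\qquad K^h(x,y)=\sqrt{\psi_h'(x)}\sqrt{\psi_h'(y)}\,K_\eps(\psi_h(x),\psi_h(y)),
\]
and $\rho_k^h=\det[K^h(x_i,x_j)]_{i,j=1}^k$. When $\eps=\pi/M$ is small, these are the correlation functions for the scaling $\Theta_h=\theta_0+2\eps\psi_h$. We also put
\[
\zeta(x)=\tan(\eps\psi_h(x)),\qquad X(x,y)=\log\frac{\zeta(x)-\zeta(y)}{\eps(x-y)},\qquad Y(x,y)=\kappa\log(1-\zeta(x)\zeta(y)),
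\]
with removable singularities filled in.

\begin{lemma}\label{analytic}
There are uniform constants $c_0>0$ and $C_0\ge1$ such that the following holds whenever $H\ge\max(1,s,\sup_j|h_j|)$. For complex $|\eps|\le c_0H^{-2}$ and $x,y\in I$, the functions $K^h,X,Y$ are analytic in $\eps$, jointly continuous, and bounded by $C_0$. Consequently $|\rho^h_k|\le C_0^kk^{k/2}$.
\end{lemma}
\begin{proof}
For small $c_0$ we have $|\tan\eps x|\le2c_0/H$, and therefore
\begin{equation}\label{small}
|\psi_h(x)-x-h_0|\le4c_0,\qquad|\psi_h'(x)-1|\le8c_0/H,\qquad|\eps\psi_h(x)|\le3c_0/H.
\end{equation}
In particular $\psi_h$ has bounded imaginary part, so \eqref{Keps} gives the claim for $K^h$. Also $|\zeta|\le\frac12$ and $|\zeta'/\eps-1|\le\frac12$, which gives the claim for $X$ and $Y$. The last assertion is Hadamard's inequality.
\end{proof}

The next proposition is a form of bosonization, the classical use of Cauchy determinants to write fermionic correlations as Gaussian ones; see for instance \cite[Section 2.3]{BW}. Let $z=(x_1,\dots,x_k,y_1,\dots,y_k)\in I^{2k}$, and set $\tau_a=1$ for $a\le k$ and $\tau_a=-1$ for $a>k$. For $\sigma\in\{\pm1\}^{2k}$, put $q=q(\sigma)=\frac12\sum_a\sigma_a\in\mathbb Z$ and
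\begin{align*}
V_\sigma&=\eps^{q^2}\exp\Big(i\pi\sum_a\sigma_ah(\tan\eps z_a)+\frac14\sum_{a,b}\sigma_a\sigma_b(X-Y)(z_a,z_b)\Big),\\
Q&=\frac14\sum_{a,b}\tau_a\tau_b(X+Y)(z_a,z_b).
\end{align*}
The double sums include the diagonal.

\begin{proposition}\label{decomp}
If the coordinates of $z$ are distinct, then for small $\eps$,
\begin{equation}\label{boson}
\det[K^h(x_i,y_j)]_{i,j=1}^k=e^{Q}\sum_{\sigma}c_\sigma(z)V_\sigma,
\end{equation}
where $c_\sigma(z)$ depends on neither $h$ nor $\eps$. Moreover, $\sum_{q(\sigma)=0}c_\sigma(z)=\det[K_{Sine}(x_i,y_j)]$. For the CUE, $c_\sigma=0$ unless $q=0$.
\end{proposition}
\begin{proof}
By analyticity we may take $\eps>0$. Let $\phi=\pi\psi_h+\alpha/2$. The addition formulas turn \eqref{Keps} into
\[
K^h(x,y)=\frac{\sqrt{\zeta'(x)\zeta'(y)}}{2\pi}\sum_{\chi,\chi'=\pm}e^{i\chi\phi(x)-i\chi'\phi(y)}G_{\chi\chi'}(\zeta(x),\zeta(y)),
\]
where $G_{++}(u,v)=-G_{--}(u,v)=\frac1{i(u-v)}$ and $G_{+-}(u,v)=G_{-+}(u,v)=\frac\kappa{1-uv}$. Expand the determinant by linearity in its rows and then in its columns. This attaches a sign $\chi_a$ to each $z_a$. With $\sigma_a=\tau_a\chi_a$, the corresponding term is
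\[
(2\pi)^{-k}\prod_a\Big(\sqrt{\zeta'(z_a)}\,e^{i\sigma_a\phi(z_a)}\Big)\det\big[G_{\chi_i\chi_{k+j}}(\zeta(x_i),\zeta(y_j))\big].
\]

Let $\kappa=1$. Put $\mathbf v_+(u)=(u,1)$, $\mathbf v_-(u)=(1,u)$, $\beta_+=1$ and $\beta_-=i$, and write $[\cdot,\cdot]$ for the determinant of two vectors. Then
\[
G_{\chi\chi'}(u,v)=\frac{\beta_\chi}{i\beta_{\chi'}[\mathbf v_\chi(u),\mathbf v_{\chi'}(v)]}.
\]
Cauchy's formula in homogeneous form says that $\det\big(1/[\mathbf w_i,\mathbf w_{k+j}]\big)=\pm\prod_{a<b}[\mathbf w_a,\mathbf w_b]^{\tau_a\tau_b}$. Our brackets equal $\pm(u-v)$ if $\chi=\chi'$ and $\pm(1-uv)$ otherwise. So the last determinant is a constant depending only on $\sigma$, times
\begin{equation}\label{cauchy}
\prod_{a<b}(\zeta(z_a)-\zeta(z_b))^{n_{ab}}(1-\zeta(z_a)\zeta(z_b))^{\kappa m_{ab}},\quad n_{ab}=\frac{\tau_a\tau_b+\sigma_a\sigma_b}2,\quad m_{ab}=\frac{\tau_a\tau_b-\sigma_a\sigma_b}2.
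\end{equation}
If $\kappa=0$, the matrix splits into two blocks, which are square exactly when $q=0$. The determinant vanishes for $q\ne0$. For $q=0$ it is a product of two Cauchy determinants, and \eqref{cauchy} holds again.

Now substitute $\zeta(z_a)-\zeta(z_b)=\eps(z_a-z_b)e^{X(z_a,z_b)}$ and $\zeta'(z_a)=\eps e^{X(z_a,z_a)}$. Since $n_{aa}=1$ and $m_{aa}=0$, the total power of $\eps$ is $\frac12\sum_{a,b}n_{ab}=q^2$, and $X,Y$ contribute the exponent $\frac12\sum_{a,b}(n_{ab}X+m_{ab}Y)(z_a,z_b)$. This is \eqref{boson}. To identify $\sum_{q=0}c_\sigma$, take $h=0$ and let $\eps\to0$.
\end{proof}

Fix an integer $d\ge2$. For power series in $\eps$, we write $\equiv$ for equality of the coefficients of $1,\eps,\dots,\eps^d$. Integrals in such a congruence are taken coefficient by coefficient.

\begin{lemma}\label{match}
Let $\mu$ be a finite measure on series $h$ under which $H=\max(1,s,\sup_j|h_j|)$ has finite moments. Let $F(h,\eps)$ be a power series in $\eps$, each coefficient of which is bounded by a polynomial in $H$. Suppose that
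\begin{equation}\label{condition}
\int FV_\sigma\,d\mu\equiv\mathbf 1_{q=0}
\end{equation}
for all $k,z,\sigma$; for the CUE only $q=0$ is required. Then $\int F\rho_k^h\,d\mu\equiv\rho_k^{Sine}$ for all $k\ge1$. If moreover $\mu$ has finite support and $F$ is analytic near $\eps=0$, then the two sides differ by at most $C|\eps|^{d+1}C_0^kk^{k/2}$ for $|\eps|\le c$, with $c,C$ independent of $k$ and of the points.
\end{lemma}
\begin{proof}
Proposition \ref{decomp} gives $\int Fe^{-Q}\det[K^h(x_i,y_j)]\,d\mu\equiv\det[K_{Sine}(x_i,y_j)]$ when the coordinates of $z$ are distinct. By Lemma \ref{analytic} and Cauchy's formula, each Taylor coefficient of the integrand is continuous in $z$ and bounded by a polynomial in $H$. Dominated convergence extends the congruence to $y_i=x_i$, where $Q=0$. The last assertion follows from Lemma \ref{analytic} and the Schwarz lemma.
\end{proof}

It remains to write $V_\sigma$ in a convenient form. With $\xi=\tan\eps x$, we have $\zeta(x)=Z_{\eps h}(\xi)$, where $Z_g(\xi)=\frac{\xi+\tan g(\xi)}{1-\xi\tan g(\xi)}$. Hence $(X-Y)(x,y)=(\Gamma+R_{\eps h})(\tan\eps x,\tan\eps y)$, where
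\begin{equation}\label{Gamma}
\begin{split}
\Gamma(\xi,\xi')&=\log\frac{\xi-\xi'}{\arctan\xi-\arctan\xi'}-\kappa\log(1-\xi\xi'),\\
R_g(\xi,\xi')&=\log\frac{Z_g(\xi)-Z_g(\xi')}{\xi-\xi'}-\kappa\log\frac{1-Z_g(\xi)Z_g(\xi')}{1-\xi\xi'}.
\end{split}
\end{equation}
Let $\Gamma_{jl}$ and $R_{jl}(g)$ be the coefficients of $\xi^j\xi'^l$, and note that $R_{jl}(0)=0$. Put $p_j=\sum_a\sigma_a\tan^j(\eps z_a)$, so that $p_0=2q$ and $p_j=O(\eps^j)$. Then
\begin{equation}\label{V}
V_\sigma=\eps^{q^2}\exp\Big(i\pi\sum_{j\ge0}h_jp_j+\frac14\sum_{j,l\ge0}(\Gamma_{jl}+R_{jl}(\eps h))p_jp_l\Big).
\end{equation}
In particular, for $q=0$,
\begin{equation}\label{Ed}
V_\sigma\equiv\mathcal E_d(h,\eps,p):=\exp\Big(i\pi\sum_{j=1}^dh_jp_j+\frac14\sum_{j,l=1}^d(\Gamma_{jl}+R_{jl}(\eps h))p_jp_l\Big).
\end{equation}

\subsection{CUE bulk}
In this subsection $\kappa=0$, $\eps=\pi/N$, and constants may depend on $s$. With $t=\arctan\xi$ and $t'=\arctan\xi'$, the function $\Gamma$ differs by functions of one variable from
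\begin{equation}\label{logsinc}
\log\frac{\sin(t-t')}{t-t'}=-\frac{(t-t')^2}6-\frac{(t-t')^4}{180}-\cdots.
\end{equation}
Thus $\Gamma_{11}=1/3$ and $\Gamma_{22}=-1/30$.

\begin{proof}[Proof of Theorem \ref{thmU}(b)]
The scaling is $\Theta_h$ with $h=\pm\frac1{\pi\sqrt6}\arctan$, so that $\psi_h(x)=\lambda x$ with $\lambda=1\pm\frac\eps{\pi\sqrt6}$. Let $q=0$ and $P=\sum_a\sigma_az_a$. Functions of one variable do not contribute to $\sum\sigma_a\sigma_bX(z_a,z_b)$, so we may replace $X(x,y)$ by \eqref{logsinc} with $t-t'=\lambda\eps(x-y)$. Since $\sum\sigma_a\sigma_b(z_a-z_b)^2=-2P^2$,
\[
V_\sigma=\exp\Big(\pm\frac{i\eps P}{\sqrt6}+\frac{\eps^2P^2}{12}+O(\eps^3)\Big).
\]
The average over the sign is $1+O(\eps^3)$. It is even in $\eps$, because $\eps\mapsto-\eps$ exchanges the two signs. So \eqref{condition} holds with $F=1$ and $d=3$, and Lemmas \ref{match} and \ref{corr} finish the proof.
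\end{proof}

For the lower bound, we first construct a very accurate mixture of scalings with \emph{signed} weights. We then show that any accurate random scaling must have nearly the same moments as this mixture.

\begin{lemma}\label{signed}
There are a finite set $\mathcal H$ of real polynomials with $h_0=0$ and real analytic weights $w_h(\eps)$, defined near $0$ and summing to $1$, such that
\begin{equation}\label{six}
\Big|\sum_{h\in\mathcal H}w_h(\eps)\Prob\big(\cN^{\Theta_h}(J)\ge k\big)-\Prob\big(\cN_{Sine}(J)\ge k\big)\Big|\le CN^{-6}
\end{equation}
for large $N$, all intervals $J\subset I$ and all $k$. Moreover,
\begin{equation}\label{moments}
\sum_hw_h(0)h_1=0,\qquad\sum_hw_h(0)h_1^2=\frac1{6\pi^2},\qquad\sum_hw_h(0)h_2^2=-\frac1{60\pi^2}.
\end{equation}
\end{lemma}
\begin{proof}
Take $d=5$ and $h=\sum_{j=1}^5h_j\xi^j$. Expand $\mathcal E_5(h,\eps,p)=\sum_\beta m_\beta(h,\eps)(i\pi p)^\beta/\beta!$ in the free variable $p\in\mathbb C^5$. Each $m_\beta$ is real analytic in $\eps$, and $m_\beta(h,0)$ is the monomial $h^\beta$ plus a polynomial of lower degree. So the $m_\beta(\cdot,0)$ with $|\beta|\le5$ are linearly independent. We can therefore choose $\mathcal H$ such that the matrix $(m_\beta(h,0))_{|\beta|\le5,\,h\in\mathcal H}$ is square and invertible. For small $\eps$, define the weights by
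\[
\sum_hw_h(\eps)m_\beta(h,\eps)=\mathbf 1_{\beta=0},\qquad|\beta|\le5.
\]
Then $\sum_hw_h\mathcal E_5=1+O(|p|^6)$. By \eqref{Ed}, condition \eqref{condition} holds for $F=w_h(\eps)$ and the counting measure on $\mathcal H$. Lemmas \ref{match} and \ref{corr} give \eqref{six}. The functions $h_j$ and $h_j^2-\Gamma_{jj}/(2\pi^2)$ are among the $m_\beta(h,0)$, which gives \eqref{moments}.
\end{proof}

Let $T_k(L)=\Prob(\cN_{Sine}([0,L])\ge k)$. For $0\le L\le N$, let $T_k^N(L)$ be the probability that a given arc of length $2\pi L/N$ contains at least $k$ CUE eigenangles. For $k\ge1$, inclusion--exclusion gives
\begin{equation}\label{tail}
T_k(L)=\sum_{m\ge k}(-1)^{m-k}\binom{m-1}{k-1}\frac{L^m}{m!}\int_{[-1/2,1/2]^m}\det[K_{Sine}(Lt_i,Lt_j)]\,dt.
\end{equation}
By Hadamard's inequality, $T_k$ is entire. For any analytic kernel, $\det[K(x_i,y_j)]$ is divisible by the Vandermonde determinants in $x$ and in $y$, so the $m$th term is $O(L^{m^2})$. For the sine kernel, $\det[K_{Sine}(x_i,x_j)]=\frac1{m!}\int_{[-1/2,1/2]^m}|\det[e^{2\pi ix_iv_j}]|^2dv$, so its leading term is a positive multiple of $\prod_{i<j}(x_i-x_j)^2$. Hence $T_k(L)=a_kL^{k^2}(1+O(L))$ with $a_k>0$. As $T_k$ increases to $1$, it follows that $T_k(L)\asymp\min(L,1)^{k^2}$.

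The series \eqref{tail} with kernel $K_\eps$ represents $T_k^N$, and shows that $T_k^N\to T_k$ locally uniformly in $\mathbb C$. By monotonicity we also have $\sup_{[0,N]}|T_k^N-T_k|\to0$.

The next lemma controls rare large distortions. It uses the classical device of a nonnegative element of a Chebyshev system with a prescribed zero \cite{KS}.

\begin{lemma}\label{cheb}
There is $\ell_0>0$ such that the following hold for each fixed $0<\ell\le\ell_0$. The Wronskian of $T_0,\dots,T_5$ does not vanish at $\ell$. For large $N$, there is a linear combination $G_N$ of $T_0^N,\dots,T_6^N$, with coefficients bounded in $N$, such that
\[
G_N(L)\asymp\min\big(1,(L-\ell)^6\big)\quad\text{uniformly in $N$ and }L\in[0,N].
\]
\end{lemma}
\begin{proof}
As $\ell\to0$, the functions $\widetilde T_k(t)=T_k(\ell t)/T_k(\ell)$ converge to $t^{k^2}$ locally uniformly in $\mathbb C$. The Wronskian at $1$ of $t^{k^2}$, $0\le k\le5$, is a nonzero Vandermonde determinant. This proves the first claim. It also gives, for small $\ell$, a unique $g=\widetilde T_6+\sum_{k\le5}b_k\widetilde T_k$ with a zero of order at least $6$ at $1$. As $\ell\to0$ the $b_k$ converge, and $g$ converges to a monic polynomial $g_0$ with at most seven terms.

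By Descartes' rule, a real polynomial with $m$ nonzero terms has at most $m-1$ positive zeros, counted with multiplicity. So all seven coefficients of $g_0$ are nonzero, and $g_0(t)/(t-1)^6>0$ on $[0,\infty)$. Hence, for any fixed $t_0$ and small $\ell$, we have $g(t)/(t-1)^6>0$ on $[0,t_0]$. For $t\ge1$ and $k\le5$, we have $\widetilde T_k(t)/\widetilde T_6(t)\le C\min(t,1/\ell)^{-11}$ with a uniform $C$. Taking $t_0$ large and then $\ell$ small gives $g\ge\widetilde T_6/2\ge1/2$ on $[t_0,\infty)$.

Fix such an $\ell$. Then $G(L)=g(L/\ell)\asymp\min(1,(L-\ell)^6)$ on $[0,\infty)$. Replace each $T_k$ in $G$ by $T_k^N$, and change the coefficients with $k\le5$ by $o(1)$ to restore the zero of order $6$ at $\ell$. This is possible by the first claim. The resulting $G_N$ satisfies $(G_N-G)/(L-\ell)^6\to0$ uniformly on $|L-\ell|\le1$, and $G_N-G\to0$ uniformly on $[0,N]$.
\end{proof}

\begin{lemma}\label{compare}
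Fix $J=[x,x+\ell]\subset I$ with $0<\ell\le\ell_0$, and a bounded Borel function $f$ on $[0,\infty)$ that is smooth near $\ell$. For a random scaling $\Theta=\pi+2\eps\psi$, put $L=\psi(x+\ell)-\psi(x)$, and define $L_h$ likewise from $\psi_h$. Then for large $N$,
\[
\Big|\E f(L)-\sum_{h\in\mathcal H}w_h(\eps)f(L_h)\Big|\le C\big(\delta(\Theta)+N^{-6}\big),
\]
where neither $C$ nor the threshold for $N$ depends on $\Theta$.
\end{lemma}
\begin{proof}
Write $\mathcal Df$ for the difference inside the absolute value, and $\eta=\delta(\Theta)+N^{-6}$. We have $0\le L\le N$, and independence and rotation invariance give $\Prob(\cN^\Theta(J)\ge k)=\E T_k^N(L)$. So \eqref{six} yields $|\mathcal DT_k^N|\le C\eta$, and hence $|\mathcal DG_N|\le C\eta$. Since $L_h=\ell+O(1/N)$, we have $G_N(L_h)=O(N^{-6})$. Therefore $\E G_N(L)\le C\eta$.

Let $P_N$ be the combination of $T_0^N,\dots,T_5^N$ with the same Taylor polynomial of degree $5$ at $\ell$ as $f$. By Lemma \ref{cheb} its coefficients are bounded, so $|\mathcal DP_N|\le C\eta$ and $|f-P_N|\le CG_N$ on $[0,N]$. Finally,
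\[
|\mathcal D(f-P_N)|\le C\,\E G_N(L)+C\sum_h|w_h|G_N(L_h)\le C\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmU}(a)]
Let $\ell=\frac12\min(\ell_0,s)$, $u=\psi(0)-\psi(-\ell)-\ell$ and $v=\psi(\ell)-\psi(0)-\ell$. For all real $u,v$,
\[
2\min(u^2,1)+2\min(v^2,1)-\min((u+v)^2,1)\ge0.
\]
For $\psi=\psi_h$ with $h\in\mathcal H$ and $N$ large, the left side equals
\[
(v-u)^2=\big(h(\tan\eps\ell)+h(-\tan\eps\ell)\big)^2=4h_2^2\ell^4\eps^4+O(\eps^6).
\]
Take expectations for the given random scaling, and apply Lemma \ref{compare} to the intervals $[-\ell,0]$, $[0,\ell]$ and $[-\ell,\ell]$. By \eqref{moments},
\[
0\le4\ell^4\eps^4\sum_hw_h(0)h_2^2+C\big(\delta(\Theta)+N^{-5}\big)=-\frac{\pi^2\ell^4}{15N^4}+C\big(\delta(\Theta)+N^{-5}\big).
\]
Thus $\delta(\Theta)\ge c_sN^{-4}$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD} for the CUE]
We may assume $\delta(\Theta)\le N^{-2}$. With the same $\ell$, apply Lemma \ref{compare} on $[0,\ell]$ to $f(L)=\min(L-\ell,1)$ and to $f^2$. Now $L$ is deterministic, and $L_h-\ell=h_1\ell\eps+O(\eps^2)$. So \eqref{moments} gives
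\[
f(L)=O(N^{-2}),\qquad f(L)^2=\frac{\ell^2}{6N^2}+O\big(\delta(\Theta)+N^{-3}\big).
\]
Together these force $\delta(\Theta)\ge cN^{-2}$.
\end{proof}

\subsection{Other ensembles}
Now $\kappa=1$. Until the end of the proof of Theorem \ref{thmO}, all constants are uniform, and in particular independent of $d\ge2$. The nonnegativity of $(\Gamma_{jl})_{j,l\ge1}$ is an instance of the Grunsky inequality \cite[Chapter 3]{Pom} for the univalent function $\arctan$. We need a quantitative version, which we prove directly.

\begin{lemma}\label{positive}
For $p\in\mathbb R^d$, we have $cd^{-3}|p|^2\le\sum_{j,l=1}^d\Gamma_{jl}p_jp_l\le2|p|^2$.
\end{lemma}
\begin{proof}
In the variables $t=\arctan\xi$ and $t'=\arctan\xi'$, the derivatives $\partial_t\partial_{t'}$ of the two terms of $\Gamma$ are $\csc^2(t-t')-(t-t')^{-2}$ and $\sec^2(t+t')$. Let $d\nu=dv/(v\sinh(\pi v/2))$ on $(0,\infty)$. The partial fraction expansions and the identity $r^{-2}=\int_0^\infty ve^{-rv}dv$ give, for $w$ near $0$,
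\[
\csc^2w-w^{-2}=\int v^2e^{-\pi v/2}\cosh(vw)\,d\nu,\qquad\sec^2w=\int v^2\cosh(vw)\,d\nu.
\]
Integrate in $t$ and $t'$ from $0$, and extract coefficients. With
\[
a(v)=\sum_{j=1}^dp_j[\xi^j]\sinh(v\arctan\xi),\qquad b(v)=\sum_{j=1}^dp_j[\xi^j]\cosh(v\arctan\xi),
\]
we obtain
\[
S:=\sum_{j=1}^d\frac{p_j^2}j=\int(a^2+b^2)\,d\nu,\qquad\sum_{j,l=1}^d\Gamma_{jl}p_jp_l=S+\int e^{-\pi v/2}(a^2-b^2)\,d\nu.
\]
The upper bound follows at once.

For $j\ge1$, the coefficient $[\xi^j]e^{v\operatorname{artanh}\xi}$ is a polynomial in $v$ with nonnegative coefficients and no constant term. It equals $2$ at $v=2$, and it dominates $|[\xi^j]e^{v\arctan\xi}|$ for $v\ge0$. So for $0\le v\le2$ we have $|a|+|b|\le v\sum_j|p_j|\le vd\sqrt S$. Since $d\nu\le2\,dv/(\pi v^2)$, the interval $(0,d^{-2})$ contributes at most $2S/\pi$ to $\int(a^2+b^2)\,d\nu$. Therefore
\[
\sum_{j,l=1}^d\Gamma_{jl}p_jp_l\ge\big(1-e^{-\pi/(2d^2)}\big)\Big(1-\frac2\pi\Big)S\ge cd^{-3}|p|^2.\qedhere
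\]
\end{proof}

Let $\gamma$ be the centered Gaussian density on $\mathbb R^d$ with covariance $\Sigma=(\Gamma_{jl}/2\pi^2)_{j,l=1}^d$. Let $\mu$ be the law of $h=\sum_{j=0}^dh_j\xi^j$, where $(h_1,\dots,h_d)$ has density $\gamma$ and, independently, $h_0$ is a sum of $d+1$ independent uniform variables on $[-\frac12,\frac12]$. In \eqref{V}, the shift $h_0$ will remove the terms with $q\ne0$, and $\gamma$ will cancel $\Gamma$. A small change of density then cancels $R$. We write $\|\cdot\|$ for the sum of the absolute values of the coefficients of a polynomial; this norm is submultiplicative.

\begin{proposition}\label{density}
There are real polynomials $F_0=1,F_1,\dots,F_d$ in $h_0,\dots,h_d$, with $\deg F_n\le3n$ and $\|F_n\|\le d^{Cn}$, such that $F=\sum_{n=0}^d\eps^nF_n$ satisfies \eqref{condition} and $\int F\,d\mu=1$.
\end{proposition}
\begin{proof}
For $g=\sum_{j=0}^dg_j\xi^j$ and $p\in\mathbb C^d$, expand
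\begin{equation}\label{En}
\exp\Big(\frac14\sum_{j,l=1}^dR_{jl}(g)p_jp_l\Big)=\sum_{n\ge0}E_n(g,p),\qquad E_n(g,p)=\sum_\beta E_{n,\beta}(g)p^\beta,
\end{equation}
where $E_n$ is homogeneous of degree $n$ in $g$. The coefficients are real. Since $R_{jl}(0)=0$, we have $E_0=1$, and only even $|\beta|\le2n$ occur in $E_n$. Define
\[
\mathcal L_mU=\gamma^{-1}\sum_\beta\Big(\frac i\pi\Big)^{|\beta|}\partial^\beta\big(E_{m,\beta}(h)\,U\gamma\big),\qquad F_n=-\sum_{m=1}^n\mathcal L_mF_{n-m},
\]
where the derivatives are in $h_1,\dots,h_d$. The operator $\mathcal L_m$ preserves real polynomials. It raises the total degree by at most $3m$ and the degree in $h_0$ by at most $m$. So $F_n$ has total degree at most $3n$, and degree at most $n$ in $h_0$.

Write $h\cdot p=\sum_{j=1}^dh_jp_j$. Integration by parts gives, for all $p$, all $h_0$ and $n\le d$,
\[
\sum_{m=0}^n\int_{\mathbb R^d}F_{n-m}E_m(h,p)e^{i\pi h\cdot p}\gamma=\int_{\mathbb R^d}\Big(F_n+\sum_{m=1}^n\mathcal L_mF_{n-m}\Big)e^{i\pi h\cdot p}\gamma=\mathbf 1_{n=0}\,e^{-\frac14\sum\Gamma_{jl}p_jp_l}.
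\]
These identities may be differentiated in $p$ under the integral sign, so they hold as identities of power series in $p$. Substituting $p_j=\sum_a\sigma_a\tan^j(\eps z_a)$ and using \eqref{Ed} gives \eqref{condition} for $q=0$. Taking $p=0$ gives $\int F\,d\mu=1$.

If $q\ne0$, then by \eqref{V} the coefficient of $\eps^n$ in $FV_\sigma$ is $e^{2\pi iqh_0}$ times a polynomial in $h$ of degree at most $n$ in $h_0$. The characteristic function $(\sin(t/2)/(t/2))^{d+1}$ of $h_0$ has a zero of order $d+1$ at $2\pi q$. So this coefficient integrates to $0$ for $n\le d$, and \eqref{condition} is proved.

It remains to bound the norms. Let $g$ be complex with $|g_j|\le c_1d^{-3}$, where $c_1$ is a small constant, and let $|\xi|,|\xi'|\le1-\frac1{2d}$. From
\[
Z_g(\xi)-\xi=\frac{(1+\xi^2)\tan g(\xi)}{1-\xi\tan g(\xi)}
\]
we get $|Z_g(\xi)-\xi|\le Cc_1d^{-2}$ and $|Z_g'(\xi)-1|\le Cc_1d^{-1}$. Since $|1-\xi\xi'|\ge\frac1{2d}$, both quotients defining $R_g$ lie within $\frac14$ of $1$. Hence $|R_g|\le1$, and Cauchy's estimate gives $|R_{jl}(g)|\le(1-\frac1{2d})^{-2d}\le4$ for $j,l\le d$. The left side of \eqref{En} is therefore bounded by $e$ when also $|p_j|\le1/d$. By Cauchy's estimate again, each coefficient of $E_n$ is at most $e(d^5/c_1)^n$ in absolute value. There are at most $(d+1)^{3n}$ of them, so $\|E_n\|\le d^{Cn}$.

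By Lemma \ref{positive}, the entries of $\Sigma^{-1}$ are $O(d^3)$. So on polynomials of degree at most $3d$, the map
\[
U\longmapsto\gamma^{-1}\partial_j(U\gamma)=\partial_jU-\sum_{l=1}^d(\Sigma^{-1})_{jl}h_lU
\]
multiplies the norm by at most $Cd^4$. It follows that $\|\mathcal L_mF_{n-m}\|\le d^{C'm}\|F_{n-m}\|$ for $1\le m\le n\le d$, with a uniform $C'$. Induction gives $\|F_n\|\le(2d^{C'})^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmO}]
Suppose $s\le d^{1/3}$, and put $H=\max(d,|h_0|,\dots,|h_d|)$. Proposition \ref{density} gives $|F_n(h)|\le H^{Cn}$. Since $H\ge2$, there is a uniform constant $b$ such that $|\eps|\le H^{-b}$ implies both $|F-1|\le\frac12$ and $|\eps|\le c_0H^{-2}$. For $k\ge0$, write
\[
F\rho_k^h=\sum_{n\ge0}\Phi_n\eps^n,\qquad B_k=C_0^kk^{k/2},
\]
with $\rho_0=B_0=1$. By Lemma \ref{analytic} and Cauchy's estimate, $|\Phi_n|\le2B_kH^{bn}$. By Proposition \ref{density} and Lemma \ref{match},
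\[
\sum_{n=0}^d\eps^n\int\Phi_n\,d\mu=\rho_k^{Sine}.
\]

Now take $\eps=\pi/M$ and $d=\lfloor(e\eps)^{-1/b}\rfloor$, so that $\eps\le d^{-b}/e$. Let $\Omega=\{H=d\}$. The series for $F\rho_k^h$ converges on $\Omega$, and hence
\[
\Big|\int_\Omega F\rho_k^h\,d\mu-\rho_k^{Sine}\Big|\le2B_k\Big(\sum_{n>d}e^{-n}+\sum_{n=0}^de^{-n}\int_{\Omega^c}(H/d)^{bn}d\mu\Big).
\]
Since $|h_0|\le d$, on $\Omega^c$ we have $H=|h_j|>d$ for some $j\ge1$. Also $(H/d)^{bn}\le e^{bH}$ for $n\le d$. Each $h_j$ with $j\ge1$ is a centered Gaussian of variance at most $\pi^{-2}$, by Lemma \ref{positive}. So the last integral is at most $e^{-2d}\sum_{j=1}^d\E e^{(b+2)|h_j|}\le Cde^{-2d}$. We conclude that
\begin{equation}\label{final}
\Big|\int_\Omega F\rho_k^h\,d\mu-\rho_k^{Sine}\Big|\le CB_ke^{-d}\qquad\text{for all }k\ge0.
\end{equation}

On $\Omega$, the function $F$ is real and at least $\frac12$. By \eqref{final} with $k=0$, we have $\int_\Omega F\,d\mu=1+O(e^{-d})$. Draw $h$, independently of the matrix, from the probability measure proportional to $\mathbf 1_\Omega F\,d\mu$, and let $\Theta=\Theta_h$. By \eqref{small}, for large $N$ this is a random scaling with values in $[\pi/4,3\pi/4]$. Its correlation functions are within $CB_ke^{-d}$ of $\rho_k^{Sine}$, so Lemma \ref{corr} gives
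\[
\Delta(\Theta)\le C\exp\big(-d+100C_0^2d^{2/3}\big).
\]
Since $d\asymp N^{1/b}$, the theorem holds with $c=1/(4b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD} for the other ensembles]
Constants may now depend on $s$ and $\Lambda_0$. Consider an arc with midpoint $\theta\in\Lambda_0$ and length $2\eps L$, where $L\le1$. Parametrize it by $\theta+2\eps x$ with $|x|\le L/2$. By Proposition \ref{kernel}, the kernel on it is
\[
K_{Sine}(x,y)+a\cos\pi(x+y)+a'\sin\pi(x+y)+O(\eps^2),\qquad a=\frac{\varsigma\eps\sin M\theta}{\pi\sin\theta},\quad a'=O(\eps).
\]
Insert this kernel in \eqref{tail}, and use Hadamard's inequality to sum the errors. The term linear in $a'$ vanishes by the symmetry $x\mapsto-x$. So for $k=1,2$, the arc contains at least $k$ eigenangles with probability
\[
T_k(L)+aU_k(L)+O(\eps^2),
\]
where the entire function $U_k$ is the derivative of \eqref{tail} in the direction $\cos\pi(x+y)$. The derivatives of $\rho_1$ and $\rho_2$ in this direction are $\cos2\pi x$ and $2\cos\pi(x+y)\,(\cos\pi(x-y)-K_{Sine}(x,y))$. Hence, as $L\to0$,
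\[
T_1\sim L,\qquad U_1\sim L,\qquad T_2\sim\frac{\pi^2L^4}{36},\qquad U_2\sim-\frac{\pi^2L^4}{18},
\]
and $T_1'U_2-T_2'U_1\sim-\pi^2L^4/6$. Fix $0<\ell<\min(s,\frac14)$ at which this determinant is nonzero and $T_1'>0$.

We may assume $\delta(\Theta)\le\eps$. Let the arc be $\Theta([-\ell,0])$ or $\Theta([0,\ell])$. As $T_1$ is strictly increasing, comparison with a subarc of length $2\eps$ rules out $L>1$ for large $N$. Then $T_1(L)=T_1(\ell)+O(\eps)$, so $L=\ell+O(\eps)$. Consequently
\[
T_k'(\ell)(L-\ell)+U_k(\ell)\,a=O\big(\delta(\Theta)+\eps^2\big),\qquad k=1,2,
\]
which gives $a=O(\delta(\Theta)+\eps^2)$ for both arcs. Their values of $M\theta$ differ by $2\pi\ell+O(\eps)$, which stays away from $\pi\mathbb Z$. So $|a|\ge c\eps$ for at least one of them, and $\delta(\Theta)\ge cN^{-1}$ for large $N$.
\end{proof}

\end{document}
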